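# Sharp Shrinkage Bounds for Naive Logistic Regression on Positive and Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treating unlabelled examples as negative shrinks the slope of a logistic fit. Teisseyre, Mielniczuk and Łazęcka bounded the shrinkage factor η for normal predictors, a logistic response and no intercept, and showed that it does not exceed the label frequency c. We strengthen their theorem in three ways. First, we prove two-sided bounds, which imply η < c, for every centred distribution of predictors with finite variance and with no model for the response. Secondly, for normal predictors we improve both known bounds and determine η within a factor of 1.137, whereas the ratio of the known bounds is unbounded. Finally, we treat normal predictors with an intercept. There the inequality η ≤ c fails, and the optimal replacement for c is the fraction of true negatives among unlabelled examples. We also determine η in this case up to universal constants, uniformly in label frequency, class prior and signal strength.

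**Keywords:** Positive unlabelled learning · Logistic regression · Misspecification · Shrinkage · Label noise

## 1 Introduction

In positive and unlabelled (PU) data the class $Y\in\{0,1\}$ is hidden. We see a label $S$, which equals 1 for some of the positive examples and 0 for all other examples. A disease register is a typical case: registered people are ill, but so are some of the others. The naive method fits logistic regression to $S$, and the infeasible oracle method fits it to $Y$. We ask how much smaller the naive slope is than the oracle slope.

By results of Ruud [1] and Li and Duan [2], the two slopes are collinear for elliptical predictors. Teisseyre, Mielniczuk and Łazęcka [3, Theorem 1] bounded the collinearity factor $\eta$ in terms of $c=P(S=1|Y=1)$. For $X\sim N(0,\Sigma)$ and a logistic model with parameter $\beta$ and no intercept, they showed that
$$4cE\sigma'(\beta^TX)\le\eta\le c\,\frac{E\sigma'(\beta^TX)}{E\sigma'(c\beta^TX)}\le c,\tag{1}$$
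where $\sigma(t)=1/(1+e^{-t})$. As the signal grows, the lower bound tends to 0 and the upper bound to $c^2$, so (1) does not determine the order of $\eta$.

Płatek and Mielniczuk [4] extended the identity behind (1) to fits with an intercept. Their identity contains both $\eta$ and the naive intercept implicitly. For general misclassification of the response, Neuhaus [5] derived an approximation to $\eta$ for small slopes. Lee and Barber [6] showed that flipping labels with probability $\rho$ bounds the norm of the fitted vector by $O(\rho^{-1/2})$, for sub-Gaussian predictors satisfying an anti-concentration condition.

Our contributions are as follows. First, we remove normality, the linear regression condition and the logistic model from the assumptions of (1) (Theorem 1). Secondly, in the setting of (1), we give strictly better bounds whose ratio is at most 1.137 (Theorem 2). Finally, for normal predictors with an intercept, we find the optimal upper bound in terms of $c$ and the class prior, and the exact order of $\eta$ (Theorem 3). It follows that for normal predictors Neuhaus's approximation is an upper bound at every signal strength.

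Section 2 gives the assumptions. Sections 3 and 4 treat fits without and with an intercept. Section 5 examines how far the bounds can be improved, and Sect. 6 concludes. Technical proofs are collected in Sect. 7.

## 2 Assumptions and the Shrinkage Factor

Throughout, $X\in R^d$ has mean zero and a finite, positive definite covariance matrix $\Sigma$. When an intercept is fitted, centring is no restriction. Let $\alpha=P(Y=1)\in(0,1)$. We adopt the Selected Completely At Random assumption
$$P(S=1|X,Y)=cY,\qquad 0<c<1.$$
The oracle risk is
$$R(a,b)=E\log(1+e^{a+b^TX})-aEY-b^TE(YX).$$
The naive risk has $S$ in place of $Y$. In a fit without an intercept we fix $a=0$ in both.

We assume that $R$ has a minimizer $(\beta_0,\beta)$ with $\beta\ne0$, and write
$$Z=\beta_0+\beta^TX,\qquad s^2=\beta^T\Sigma\beta .$$
If $Y$ follows the fitted logistic model, then $(\beta_0,\beta)$ is the true parameter, but we do not assume this. By the normal equations, neither risk changes when $E(Y|X)$ is replaced by $\sigma(Z)$, and hence $E(S|X)$ by $c\sigma(Z)\in(0,1)$. The naive risk is therefore coercive and strictly convex. By the implicit function theorem, its minimizer $(a_c,b_c)$ is continuously differentiable in $c\in(0,1]$, and $b_1=\beta$.

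Define the shrinkage factor as
$$\eta=\frac{\mathrm{Cov}(Y,b_c^TX)}{\mathrm{Cov}(Y,\beta^TX)}.\tag{2}$$
The denominator equals $\mathrm{Cov}(\sigma(Z),Z)>0$. Thus $\eta$ compares the gaps between the two class means of the naive and oracle scores.

The linear regression condition (LRC) states that $E(X|\beta^TX)$ is linear in $\beta^TX$. It holds for all elliptical distributions. Under LRC, Jensen's inequality conditional on $\beta^TX$ shows that $b_c$ is a multiple of $\beta$ [1,2]. Then $b_c=\eta\beta$, so (2) is the factor appearing in (1).

## 3 Naive Method Without an Intercept

Let $\tau(t)=2\sigma(t)-1=\tanh(t/2)$, $W=b_c^TX$ and $\mu=2E(YX)$. Since $EX=0$, the normal equations are
$$E[\tau(Z)X]=\mu,\qquad E[\tau(W)X]=c\mu.\tag{3}$$
Flipping $Y$ with probability $(1-c)/2$ gives the same equations, so this section also covers symmetric label noise.

### 3.1 Arbitrary Predictors

Put $D=\mu^T\beta=E[Z\tau(Z)]>0$ and $r=(\mu^T\Sigma^{-1}\mu)^{1/2}$. Bessel's inequality gives $r^2\le E\tau(Z)^2<1$.

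**Theorem 1.** *For every distribution of $(X,Y)$ satisfying the assumptions of Sect. 2, the fit without an intercept satisfies*
$$\frac{2r\,\mathrm{artanh}(cr)}{D}\le\eta\le\frac{c}{1+(1-c^2)D/6}<c.\tag{4}$$
*Moreover, $E\log\cosh(W/2)\le E\log\cosh(\eta Z/2)$.*

The last inequality shows that $\eta$ controls the size of the whole naive score, even if the slopes are not collinear. For normal $X$, Stein's lemma gives $2cr^2/D=4cE\sigma'(Z)$, so the lower bound in (4) is strictly larger than that in (1).

*Proof.* With $u=\tau(w)$ we have
$$w\tau(w)=2u\,\mathrm{artanh}\,u=2\sum_{j\ge1}\frac{u^{2j}}{2j-1},$$
which is an increasing convex function of $u^2$. By (3) and Bessel's inequality, $E\tau(W)^2\ge c^2r^2$. Jensen's inequality now gives
$$c\eta D=E[W\tau(W)]\ge2cr\,\mathrm{artanh}(cr),$$
which is the lower bound.

For the upper bound we let the label frequency $t$ vary over $[c,1]$. Put $W_t=b_t^TX$, $J_t=E[\tau'(W_t)XX^T]$ and
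$$n(t)=\mu^Tb_t=t^{-1}E[W_t\tau(W_t)]>0.$$
Differentiating (3) gives $J_t\,db_t/dt=\mu$. By the Cauchy–Schwarz inequality,
$$n'(t)=\mu^TJ_t^{-1}\mu\ge\frac{(\mu^Tb_t)^2}{b_t^TJ_tb_t}=\frac{n(t)^2}{E[W_t^2\tau'(W_t)]}.\tag{5}$$
For $w=2x\ne0$, the inequalities $\cosh^2x\ge1+x^2$ and $x\coth x\le1+x^2/3$ yield
$$\frac1{w^2\tau'(w)}-\frac1{w\tau(w)}=\frac{\cosh^2x-x\coth x}{2x^2}\ge\frac13 .$$
Hence $w^2\tau'(w)\le k(w\tau(w))$ for all $w$, where $k(y)=y/(1+y/3)$ is concave on $[0,\infty)$. The last denominator in (5) is therefore at most $k(tn(t))$. Consequently
$$n'\ge \frac nt+\frac{n^2}3,\qquad\text{that is,}\qquad \Big(\frac tn\Big)'\le-\frac t3 .$$
Integrating over $[c,1]$, with $n(1)=D$ and $n(c)=\eta D$, gives $c/\eta\ge1+(1-c^2)D/6$.

Finally, the convex function $F(b)=2E\log\cosh(b^TX/2)$ has gradient $c\mu$ at $b_c$. Thus $F(\eta\beta)\ge F(b_c)+c\mu^T(\eta\beta-b_c)=F(b_c)$. ∎

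### 3.2 Normal Predictors

**Theorem 2.** *Let $X\sim N(0,\Sigma)$ and consider the fit without an intercept. Put*
$$H=4E\sigma'(Z),\qquad L=\frac{cH}{\sqrt{1-c^2+c^2H^2}}.$$
*Then*
$$L\le\eta\le\min\Big\{\sqrt{\frac{\pi^3}{24}}\;L,\ \ \frac{cH}{1-c^2+c^2H}\Big\}.\tag{6}$$
*The constants $1$ and $\sqrt{\pi^3/24}<1.137$ multiplying $L$ are optimal. Both bounds are strictly better than those in (1), for every $c\in(0,1)$ and $\beta\neq0$.*

*Proof.* Let $N$ be standard normal. As in [3], we use Stein's lemma, which gives
$$G(s):=E[N\tau(sN)]=2sE\sigma'(sN).$$
By (3), $G(\eta s)=cG(s)$.

The logistic density $\sigma'$ is a mixture of $N(0,V)$ densities over a random variance $V>0$ [7]. Necessarily $EV=\pi^2/3$, the variance of the logistic distribution. It follows that $E\sigma'(sN)=E[2\pi(s^2+V)]^{-1/2}$. With $u=s^{-2}$ and $Q=1+uV$, we obtain
$$y(u):=\frac1{4G(s)^2}=\frac u{H^2}=\frac\pi8\,\big(EQ^{-1/2}\big)^{-2}.$$
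The second derivative of $y$ has the sign of
$$\big(E[VQ^{-3/2}]\big)^2-E[Q^{-1/2}]\,E[V^2Q^{-5/2}],$$
so $y$ is concave by the Cauchy–Schwarz inequality. Also $y'(0)=\pi EV/8=\pi^3/24$, and $y(u)/u=H^{-2}\to1$ as $u\to\infty$. Therefore $1\le y'\le\pi^3/24$.

For $u_1=u/\eta^2$ we have $y(u_1)=y(u)/c^2$, and hence
$$\frac{L^{-2}-1}{\eta^{-2}-1}=\frac{y(u_1)-y(u)}{u_1-u}\in\Big[1,\frac{\pi^3}{24}\Big].\tag{7}$$
This gives $L\le\eta\le\sqrt{\pi^3/24}\,L$.

As $s\to0$ we have $L\to c$, and $\eta<c$, so $\eta/L\to1$. As $s\to\infty$ we have $L\to0$, and $u_1$ tends to the solution $u_c>0$ of $y(u_c)=y(0)/c^2$. By (7), $\eta^2/L^2$ then tends to $(y(u_c)-y(0))/u_c$, which approaches $\pi^3/24$ as $c\to1$. Both constants are thus optimal.

For the second upper bound, put $e(z)=c\tau(z)-\tau(\eta z)$, so that $E[Ze(Z)]=0$. The function $z\tau'(z)/\tau(z)=z/\sinh z$ decreases on $(0,\infty)$ and $0<\eta<1$, so $\tau(\eta z)/\tau(z)$ increases there. Hence, for some $z_0>0$, the even function $ze(z)$ is positive for $0<|z|<z_0$ and negative for $|z|>z_0$. Since $\tau(\eta z)/z$ decreases in $|z|$,
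$$E[\tau(\eta Z)e(Z)]=E\Big[\Big(\frac{\tau(\eta Z)}Z-\frac{\tau(\eta z_0)}{z_0}\Big)Ze(Z)\Big]\ge0 .$$
It follows that $c^2E\tau(Z)^2=E[\tau(\eta Z)+e(Z)]^2\ge E\tau(\eta Z)^2$. Using $4\sigma'=1-\tau^2$ and $G(\eta s)=cG(s)$, we get
$$\eta=\frac{cH}{1-E\tau(\eta Z)^2}\le\frac{cH}{1-c^2E\tau(Z)^2}=\frac{cH}{1-c^2+c^2H}.$$

The bounds in (1) equal $cH$ and $cH/(1-E\tau(cZ)^2)$. The improvement is strict because $H<1$ and $|\tau(cz)|>c|\tau(z)|$ for $z\ne0$. ∎

## 4 Naive Method with an Intercept

We write $f\lesssim g$ if $f\le Cg$ for a numerical constant $C$ that depends on no parameter, and $f\asymp g$ if $f\lesssim g\lesssim f$. Define
$$\kappa=P(Y=0|S=0)=\frac{1-\alpha}{1-c\alpha},\qquad \Omega=\frac{\log\alpha}{\log c}+\log\frac1{\alpha(1-\alpha)}.$$

**Theorem 3.** *Let $X$ be normal and consider the fit with an intercept. Then*
$$\kappa\,\frac{E\sigma'(Z)}{\alpha(1-\alpha)}<\eta<\kappa,\tag{8}$$
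*and $\eta\to\kappa$ as $s\to0$ for any fixed $\alpha$ and $c$. Moreover, uniformly in $\alpha,c\in(0,1)$ and $s>0$,*
$$\eta\asymp\frac{\kappa}{\sqrt{1+s^2/\Omega}}.\tag{9}$$

The lower bound in (8) follows quickly from the identity in [4]. The substance of the theorem is the upper bound and (9).

Note that $\kappa>c$ exactly when $\alpha<1/(1+c)$. Thus the bound $\eta\le c$ fails for weak signals whenever $\alpha\le1/2$. By (9), the standard deviation $\eta s$ of the naive score has order $\kappa\min\{s,\sqrt\Omega\}$, so it saturates as the signal grows. In contrast with (4), it stays away from zero as $c\to0$.

We again vary the label frequency. For the moment assume only LRC, and put $N=\beta^TX/s$. For $W=m+vN$ with $v>0$, define
$$p=E\sigma(W),\qquad h=E\sigma'(W),\qquad H=\frac h{p(1-p)},\qquad \rho=\frac{\mathrm{Cov}_*(e^W,W)}{\mathrm{Var}_*(W)},$$
where starred moments refer to $E_*f=E[\sigma'(W)f]/h$. Jensen's inequality gives $H<1$.

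The naive score for label frequency $p/\alpha$ has the form $W=m(p)+v(p)N$ and solves
$$E\sigma(W)=p,\qquad E[N\sigma(W)]=\delta p,\qquad \delta:=E[N\sigma(Z)]/\alpha>0.\tag{10}$$
The second equation forces $v(p)>0$. At the endpoints, $v(\alpha)=s$ and $v(c\alpha)=\eta s$.

Let a dot denote differentiation in $\log p$. Since $\sigma(w)=\sigma'(w)(1+e^w)$, differentiating (10) gives
$$E_*[(\dot m+\dot vN)N^j]=E_*[(1+e^W)N^j],\qquad j=0,1 .$$
Thus $\dot v/v=\rho$. As $\rho>0$, we have $0<\eta<1$ under LRC alone. Integration gives
$$\log\frac\kappa\eta=\int_{c\alpha}^{\alpha}\Big(\rho-\frac p{1-p}\Big)\frac{dp}p.\tag{11}$$
The following lemmas, proved in Sect. 7, give the sign and the size of the integrand. Put $\ell(p)=-\log(p(1-p))$, and note that $\ell(p)\ge\log4>1$.

**Lemma 1.** *If $N$ is standard normal, then $\rho>p/(1-p)$ for all $m\in R$ and $v>0$.*

**Lemma 2.** *If $N$ is standard normal, then $H\asymp\min\{1,\sqrt{\ell(p)}/v\}$. Moreover, there is a numerical constant $H_0\in(0,1)$ such that*
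$$\rho-\frac p{1-p}\asymp\frac{v^2}{\log(1/p)}\qquad\text{whenever }H\le H_0 .$$

*Proof of Theorem 3.* Lemma 1 and (11) give $\eta<\kappa$.

Write $H(p)$ for the value of $H$ along the path (10). Stein's lemma turns (10) into
$$\delta=v(p)(1-p)H(p).$$
Comparing the endpoints gives $\eta=\kappa H(\alpha)/H(c\alpha)>\kappa H(\alpha)$, which completes (8). If $s\to0$ with $\alpha$ fixed, then $\sigma(\beta_0)\to\alpha$ and $H(\alpha)\to1$, so $\eta\to\kappa$.

To prove (9), let
$$A(p)=\frac1{v(p)^2(1-p)^2}=\frac{H(p)^2}{\delta^2},\qquad T=\int_{c\alpha}^\alpha\frac{dp}{p(1-p)^2\log(1/p)}.$$
We have $-\dot A=2A(\rho-p/(1-p))>0$, so $A$ and $H$ decrease in $p$. By Lemma 2,
$$-\dot A\asymp\frac1{(1-p)^2\log(1/p)}\qquad\text{whenever }H(p)\le H_0.\tag{12}$$
We claim that
$$A(c\alpha)\asymp A(\alpha)+\min\{T,\delta^{-2}\}.\tag{13}$$

Suppose first that $H(c\alpha)\le H_0$. Then (12) holds on all of $[c\alpha,\alpha]$. Thus $T\asymp A(c\alpha)-A(\alpha)\le\delta^{-2}$, and (13) follows.

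Suppose next that $H(c\alpha)>H_0$. Then $A(c\alpha)\asymp\delta^{-2}$, and the right side of (13) is at most $2\delta^{-2}$. It suffices to show that $\delta^{-2}\lesssim A(\alpha)+T$. This is immediate if $H(\alpha)\ge H_0$. Otherwise $H(p_1)=H_0$ for some $p_1\in(c\alpha,\alpha)$, and integrating (12) over $[p_1,\alpha]$ gives $H_0^2\delta^{-2}=A(p_1)\lesssim A(\alpha)+T$. This proves (13).

By Lemma 2,
$$(1-\alpha)^2\delta^{-2}=(sH(\alpha))^{-2}\asymp s^{-2}+1/\ell(\alpha).$$
Multiplying (13) by $(1-\alpha)^2$ therefore yields
$$\frac{\kappa^2}{\eta^2s^2}\asymp\frac1{s^2}+\min\Big\{(1-\alpha)^2T,\ \frac1{\ell(\alpha)}\Big\}.\tag{14}$$
Put $y_0=\log(1/\alpha)$ and $z=\log c/\log\alpha$. The substitution $p=e^{-y}$ gives
$$(1-\alpha)^2T=\int_{y_0}^{(1+z)y_0}\Big(\frac{1-e^{-y_0}}{1-e^{-y}}\Big)^2\frac{dy}y .$$
Since $1-e^{-y}$ is increasing, concave and zero at the origin, the ratio in parentheses lies in $[y_0/y,1]$. Hence
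$$\frac z{2(1+z)}\le\frac{1-(1+z)^{-2}}2\le(1-\alpha)^2T\le z .$$
As $\ell(\alpha)>1$, the minimum in (14) is of order $1/(z^{-1}+\ell(\alpha))=1/\Omega$. This proves (9). ∎

Theorem 3 needs no model for the response, so it can be applied repeatedly. This covers errors in both classes.

**Corollary 1.** *Let $X$ be normal and let $P(S=1|X,Y=j)=c_j$, where $0\le c_0<c_1\le1$. Put $q=P(S=1)$. The fit with an intercept satisfies*
$$0<\eta\le(c_1-c_0)\frac{\alpha(1-\alpha)}{q(1-q)}=P(Y=1|S=1)-P(Y=1|S=0).$$

The right side is the small-slope approximation of [5], written in terms of the class prior.

*Proof.* Generate $S$ in two steps. First keep each one with probability $c=(c_1-c_0)/(1-c_0)$, turning the other ones into zeros. Then keep each zero with probability $1-c_0$, turning the other zeros into ones.

By Theorem 3, the first step multiplies the slope by a positive factor of at most $(1-\alpha)/(1-c\alpha)$. By the same theorem with the classes interchanged, the second multiplies it by a positive factor of at most $c\alpha/q$. A step that changes nothing satisfies its bound with equality. It remains to multiply the bounds and use $1-q=(1-c_0)(1-c\alpha)$. ∎

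## 5 Optimality of the Bounds

The first proposition shows that the upper bound in Theorem 1 has the correct worst-case order for all $c$ and $D$.

**Proposition 1.** *The lower bound in (4) is attained for every $c,r\in(0,1)$. The coefficient $1/6$ in the upper bound cannot be increased. For every $c\in(0,1)$ and $D>0$ there is a logistic model in which $\eta$ is at least $1/26$ of the upper bound.*

In Theorem 3, on the other hand, normality cannot be replaced by ellipticity.

**Proposition 2.** *Let $X$ be elliptical, and suppose that its one-dimensional projections have finite kurtosis $K\notin[3/2,3]$. Then $\eta>\kappa$ for some logistic model with an intercept and some $c\in(0,1)$.*

Every non-normal scale mixture of $N(0,\Sigma)$ with a finite fourth moment has $K>3$. Among scale mixtures with finite fourth moments, the validity of $\eta\le\kappa$ for all parameters therefore characterizes the normal distribution.

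## 6 Conclusions

Without an intercept, the naive method shrinks the oracle score by a factor smaller than $c$ for all centred predictors with finite variance. For normal predictors, an explicit formula gives this factor within 14%. With an intercept and normal predictors, the role of $c$ is taken by $P(Y=0|S=0)$, and (9) gives the order of the factor for all parameter values.

These results concern population minimizers, and we have not evaluated the constants in (9). Finding those constants, and an analogue of (9) for non-normal predictors, remains open.

## 7 Proofs

For fixed $v>0$ and $j=1,2$, let
$$\Psi_j(w)=\frac{w^2}{2v^2}+j\log\cosh\frac w2,\qquad \Lambda_j(\theta)=\log\int e^{\theta w-\Psi_j(w)}dw .$$
The next lemma is a reversed, one-variable form of the GHS inequality studied by Ellis, Monroe and Newman [8]. We include a direct proof.

**Lemma 3.** *The function $\Lambda_j''$ is even and strictly increasing on $[0,\infty)$.*

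*Proof.* Evenness is clear. For $\theta>0$, let $f$ be the density proportional to $e^{\theta w-\Psi_j(w)}$. Its mean $a=\Lambda_j'(\theta)$ is positive.

The function $t\mapsto\log\big(f(a+t)/f(a-t)\big)$ vanishes at 0. Its second derivative $\Psi_j''(a-t)-\Psi_j''(a+t)$ is positive for $t>0$, because $\Psi_j''(w)$ strictly decreases in $|w|$. Thus $\Delta(t)=f(a+t)-f(a-t)$ changes sign at most once on $(0,\infty)$, and only from negative to positive. Since $\int_0^\infty t\Delta(t)dt=0$, it does change sign, at some $t_0$. Therefore
$$\Lambda_j'''(\theta)=\int_0^\infty t^3\Delta(t)dt=\int_0^\infty t(t^2-t_0^2)\Delta(t)dt>0.\qquad∎$$

**Proof of Lemma 1.** Put $\theta=m/v^2$. Under $E_*$, the density of $W$ is proportional to $e^{\theta w-\Psi_2(w)}$.

Suppose that $m\ge0$. By Lemma 3,
$$\rho=E_*e^W\cdot\frac{\Lambda_2'(\theta+1)-\Lambda_2'(\theta)}{\Lambda_2''(\theta)}>E_*e^W=\frac{E\sigma(W)^2}{p-E\sigma(W)^2}\ge\frac p{1-p}.$$

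For the other case, we first note that $\sigma(\pm w)=e^{\pm w/2}/(2\cosh(w/2))$, and so
$$\log\frac p{1-p}=\Lambda_1(\theta+\tfrac12)-\Lambda_1(\theta-\tfrac12).$$
Since $\partial_mp=h$, the derivative of the left side in $m$ is $H$. By Lemma 3,
$$\partial_mH=v^{-4}\big[\Lambda_1''(\theta+\tfrac12)-\Lambda_1''(\theta-\tfrac12)\big]\quad\text{has the sign of }m.\tag{15}$$

Now let $m<0$ and put $h'=\partial_mh=E\sigma''(W)$. The inequality $\partial_m\log H<0$ reads
$$1-\frac{ph'}{h^2}>\frac p{1-p}.$$
By Stein's lemma,
$$\mathrm{Cov}_*(e^W,W)=\frac{E[\sigma(W)(W-m)]}h-\frac ph\cdot\frac{E[\sigma'(W)(W-m)]}h=v^2\Big(1-\frac{ph'}{h^2}\Big).$$
Integration by parts gives
$$1=\mathrm{Cov}_*(W,\Psi_2'(W))=v^{-2}\mathrm{Var}_*(W)+\mathrm{Cov}_*(W,\tau(W)).$$
The last covariance is nonnegative, so $\mathrm{Var}_*(W)\le v^2$. Hence $\rho\ge1-ph'/h^2>p/(1-p)$. ∎

**Proof of Lemma 2.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\psi(x)=E(x+N)_+$. We use the standard estimates
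$$\Phi(-|x|)\asymp\frac{\varphi(x)}{1+|x|},\qquad \psi(x)\asymp\begin{cases}\varphi(x)/(1+|x|)^2,&x\le0,\\ 1+x,&x\ge0.\end{cases}\tag{16}$$
Put $x=m/v$ and $\varepsilon=(1+|x|)/v$. The density of $W$ is $\varphi(x)g(w)/v$, where
$$g(w)=\exp\big(xw/v-w^2/(2v^2)\big).$$

*Small $\varepsilon$.* Let $\varepsilon\le1/2$. Then $g(w)\le e^{|w|/2}$ everywhere, and $g(w)\ge e^{-2}$ for $|w|\le1/\varepsilon$. Since $\sigma'(w)\asymp e^{-|w|}$, it follows that
$$M:=\int\sigma'g\asymp1,\qquad a:=E_*W=O(1),\qquad \mathrm{Var}_*(W)\asymp1 .$$
Define
$$I_0=\int_0^\infty g(w)dw=\frac{v\Phi(x)}{\varphi(x)},\qquad I_1=\int_0^\infty wg(w)dw=\frac{v^2\psi(x)}{\varphi(x)} .$$
Both $\sigma(w)$ and $\sigma(w)^2=e^w\sigma'(w)$ differ from the indicator of $w>0$ by at most $2e^{-|w|}$. Therefore
$$h=\frac{M\varphi(x)}v,\qquad p=\Phi(x)+O\Big(\frac{\varphi(x)}v\Big),\qquad M\,\mathrm{Cov}_*(e^W,W)=I_1-aI_0+O(1).$$
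By (16), $\varphi(x)/v\asymp\varepsilon\Phi(-|x|)$ and $I_0\lesssim\varepsilon I_1$. The lower bound on $g$ gives $1\lesssim\varepsilon^2I_1$.

Hence there is a numerical constant $\varepsilon_0\in(0,1/2]$ such that, for $\varepsilon\le\varepsilon_0$, we have $p\asymp\Phi(x)$, $1-p\asymp\Phi(-x)$ and $\rho\asymp I_1$. In particular $p(1-p)\asymp\varphi(x)/(1+|x|)$. Together with $\ell(p)>1$, this gives
$$H\asymp\varepsilon,\qquad \ell(p)\asymp(1+|x|)^2=\varepsilon^2v^2,\tag{17}$$
which proves the first assertion in this range.

If $x\le0$, then $p\le1/2$ and $\log(1/p)\asymp\ell(p)\asymp(1+|x|)^2$. If $x\ge0$, then $p\ge1/2$ and $\log(1/p)\asymp1-p\asymp\varphi(x)/(1+x)$. In both cases (16) gives
$$\rho\asymp I_1\asymp\frac{v^2}{\log(1/p)}.$$
Also $p/(1-p)\le1/\log(1/p)$ and $v\ge1/\varepsilon_0$. After decreasing $\varepsilon_0$ if necessary, we obtain $\rho-p/(1-p)\asymp v^2/\log(1/p)$ for all $\varepsilon\le\varepsilon_0$. We now fix $\varepsilon_0$.

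*Large $\varepsilon$.* Let $\varepsilon>\varepsilon_0$. For fixed $v$, both $H$ and $\ell(p)$ are even in $m$ and increasing in $|m|$; for $H$ this follows from (15).

If $v\ge1/\varepsilon_0$, decrease $|m|$ until $\varepsilon=\varepsilon_0$ and apply (17). This shows that $1\lesssim H$ and $v^2\lesssim\ell(p)$. If $v<1/\varepsilon_0$, the same conclusions follow from $H\ge4E\sigma'(vN)\ge4E\sigma'(N/\varepsilon_0)$ and $\ell(p)>1$.

Both sides of the first assertion are thus of order one when $\varepsilon>\varepsilon_0$. Finally, choose $H_0$ below the numerical lower bound on $H$ in this range. Then $H\le H_0$ forces $\varepsilon\le\varepsilon_0$, and the second assertion follows. ∎

**Proof of Proposition 1.** Take $d=1$, $X=Z$ symmetric, and $P(Y=1|X)=\sigma(X)$.

If $|Z|=z$ is constant, then $r=\tau(z)$, $D=zr$ and $\tau(\eta z)=cr$. The lower bound in (4) is then an equality. As $z\to0$,
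$$\eta=c\big(1-(1-c^2)z^2/12+O(z^4)\big),\qquad D=z^2/2+O(z^4),$$
so $1/6$ cannot be increased.

In this example $D$ takes every positive value. Since $x\coth x\le1+x\tanh x$,
$$\eta\ge\frac{2c\tau(z)}z\ge\frac c{1+D/2}.$$
This proves the last assertion when $D\le2$ or $c\le7/8$.

In the remaining case put $z=2+8(1-c)D$, so that $z<2D$. Choose $t>0$ with $z\tau(z)+t\tau(t)=2D$, and let $|Z|$ equal $z$ or $t$, each with probability $1/2$. By (3) and $\eta<1$,
$$(1-c)D=E[Z(\tau(Z)-\tau(\eta Z))]\ge\frac z2\big(\tau(z)-\tau(\eta z)\big).$$
Thus $\eta z/2\ge\tau(\eta z)\ge\tanh1-1/4>1/2$, and $\eta>1/z$. As $c>7/8$, the upper bound in (4) is at most $1/(1+5(1-c)D/16)\le26/z$. ∎

**Proof of Proposition 2.** Fix the direction of $\beta$. Then $N$ is symmetric, with $EN^2=1$ and $EN^4=K$. Let $f$ be bounded and smooth, with bounded derivatives. For fixed $m$ and $v\to0$, Taylor's formula and dominated convergence give
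$$\begin{aligned}Ef(W)&=f(m)+f''(m)v^2/2+o(v^2),\\ E[Nf(W)]&=f'(m)v+Kf'''(m)v^3/6+o(v^3),\\ E[N^2f(W)]&=f(m)+Kf''(m)v^2/2+o(v^2).\end{aligned}$$
Apply these to $f=\sigma'$ and to $f(w)=\sigma(w)^2=e^w\sigma'(w)$. Write $\gamma=\sigma''(m)/\sigma'(m)=1-2\sigma(m)$, $\gamma_2=\sigma'''(m)/\sigma'(m)$ and $B=(h/(v\sigma'(m)))^2$. We obtain
$$\begin{aligned}Be^{-m}\,\mathrm{Cov}_*(e^W,W)&=1+v^2\Big[\frac{(1+3\gamma+3\gamma_2)K}6+\frac{\gamma_2-\gamma}2-\gamma^2\Big]+o(v^2),\\ B\,\mathrm{Var}_*(W)&=1+v^2\Big[\frac{\gamma_2(K+1)}2-\gamma^2\Big]+o(v^2).\end{aligned}$$
Also $p/(1-p)=e^m(1+\gamma v^2/2+o(v^2))$. Consequently
$$\rho-\frac p{1-p}=e^mv^2\Big[\frac K6+\frac{\gamma(K-2)}2\Big]+o(v^2).$$
The bracket tends to $1-K/3$ as $m\to\infty$, and to $2K/3-1$ as $m\to-\infty$. If $K\notin[3/2,3]$, we can therefore choose $m$, and then $v$, so that $\rho<p/(1-p)$.

Take the logistic model with $\beta_0=m$ and $s=v$. By continuity, the integrand in (11) is negative throughout $[c\alpha,\alpha]$ when $c$ is close to 1. Hence $\eta>\kappa$. ∎
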